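\documentclass[10pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\rule{6.5in}{2pt}\\Lower Bound for Convex Optimization from\\ Finite-Precision Polynomial Measurements\\\rule[2mm]{6.5in}{0.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\begin{abstract}
We consider randomized algorithms that minimize a convex $L$-Lipschitz function on a Euclidean ball of radius $B$ in $\R^d$ by measuring arbitrary polynomial functionals of the whole function, to finite precision. Suppose each of a fixed number $T$ of rounds reads $\mathrm{poly}(d)$ bits from $\mathrm{poly}(d)$ functionals of degree $o(d/\log^2 d)$. We prove that the worst-case error is at least $(1-o(1))LB/\sqrt{T+1}$ as $d\to\infty$, which is what $T$ subgradient steps achieve. The degree is optimal up to logarithmic factors, since one round of degree $O(dLB/\epsilon)$ gives error $\epsilon$. A corresponding lower bound holds for every order of smoothness.
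\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\R^d:\ \norm{x}\le B} f(x)
\end{equation}
for a convex function $f$ that is $L$-Lipschitz in the Euclidean norm. With $T$ oracle calls, the subgradient method guarantees error $LB/\sqrt{T+1}$. \citet{NY} showed that this rate is optimal in high dimension. \citet{WS} gave a direct proof for randomized algorithms, using the function
\begin{equation}\label{eq:ws}
x\mapsto\max_{1\le j\le k}\big(\inner{x}{v_j}-jc\big)
\end{equation}
with random orthonormal $v_j$. Because of the offsets $jc$, a guessed point almost never reveals more than the next vector. Functions of this kind also defeat polynomially many parallel guesses \citep{N94,BS,BJLLS}, and their smoothed versions give lower bounds for smooth objectives \citep{GN,GKNS}.

These results, like those of \citet{BGP}, concern \emph{local} oracles, whose answer at a point depends only on $f$ near that point. The function \eqref{eq:ws} relies on this. Its gradient, averaged over the centered ball of radius $\rho$, is $\sum_j p_j(\rho)v_j$, with probabilities $p_j(\rho)$ that do not depend on the vectors. As $\rho$ grows, these probabilities become positive one at a time. Hence $k$ such averages, all taken in one round, form a triangular linear system for $v_1,\dots,v_k$. Nonlinear statistics can do more: for every convex $f$, the mean of the density proportional to $e^{-\beta f}$ on the ball has error at most $d/\beta$ \citep{KV}.

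We ask how much of the rate $1/\sqrt T$ is due to locality, and how nonlinear a measurement must be to improve on it. Lower bounds for general \emph{linear} measurements are known for matrix recovery \citep{KW} and for optimization over convex classes closed under negation \citep{Krieg}. Neither setting covers \eqref{eq:problem}, and we allow nonlinear measurements as well.

Let $\cV$ be the vector space of restrictions of $C^\infty$ functions to the ball. A functional $P:\cV\to\R$ has \emph{degree at most $q$} if its restriction to each finite-dimensional subspace is a polynomial of degree at most $q$. No locality or continuity is required. Derivatives of any order at a point, smoothed gradients and Fourier coefficients have degree one. The entries of $\int\nabla f\,\nabla f^\top d\mu$ have degree two, and the moments $\int x_i f(x)^q\,d\mu$ have degree $q$.

In each round, an \emph{$(n,q)$-algorithm} first selects functionals $P_1,\dots,P_n$ of degree at most $q$. It then asks, one after another, $n$ questions of the form
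\[
\text{``is } Q\big(P_1(f),\dots,P_n(f)\big)\ge0\text{?''}
\]
where $Q$ is a real polynomial of degree at most $2^n$. The functionals, the questions and the final output $\hat x$ in the ball are arbitrary functions of a random seed and of the answers received so far. By binary search, such an algorithm can read $n'$ bounded measurements to $\lfloor n/n'\rfloor$ binary digits each. It can also do exact arithmetic on them before rounding.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $L,B>0$, let $\delta\in(0,\frac12]$, let $T,n,q$ be positive integers, and suppose
\begin{equation}\label{eq:dim}
d\ \ge\ C\,\delta^{-2}\,q\,T^4\,\big(T+\log n+\log^2 d\big).
\end{equation}
Then there is a finitely supported distribution over convex $L$-Lipschitz functions $f\in\cV$ such that, after $T$ rounds, every randomized $(n,q)$-algorithm has
\[
f(\hat x)-f^*\ \ge\ (1-\delta)\frac{LB}{\sqrt{T+1}}
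\]
with probability at least $1-\delta$.
\end{theorem}

The subgradient method with rounded gradients is an $(n,1)$-algorithm with $n=O(d\log(dT/\delta))$ and error $(1+\delta)LB/\sqrt{T+1}$. So the bound is asymptotically exact, including its constant. For fixed $T$ and $d\to\infty$, it applies when $n=\mathrm{poly}(d)$ and $q=o(d/\log^2d)$, and also when $q$ is fixed and $n=e^{o(d)}$. Once the degree is proportional to the dimension, the situation changes completely.

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,LB)$ and $q=\lceil4dLB/\epsilon\rceil$. There is a deterministic $(n,q)$-algorithm with $n=O(d\log(2dLB/\epsilon))$ that uses one round and has error at most $\epsilon$ on every convex $L$-Lipschitz $f\in\cV$.
\end{theorem}

For smooth objectives we obtain the same exponents as are known for local oracles \citep{GKNS}. The case $p=1$ gives the rate $1/T^2$ of accelerated gradient descent. Norms of derivatives are operator norms.

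\begin{theorem}\label{thm:smooth}
For each integer $p\ge1$ there are $C_p,c_p>0$ with the following property. Let $L_p,B>0$, let $T,n,q$ be positive integers, and suppose $d\ge C_p\,qT^4(T+\log n+\log^2d)$. Then there is a finitely supported distribution over convex $f\in\cV$ with $\norm{\nabla^{p+1}f}\le L_p$ such that, after $T$ rounds, every randomized $(n,q)$-algorithm has error at least $c_pL_pB^{p+1}T^{-(3p+1)/2}$ with probability at least $\frac12$.
\end{theorem}

The idea is to let random pointers in a wide tree choose the vectors in \eqref{eq:ws}. We approximate the resulting function uniformly by one that depends on each pointer through only $D$ real features, where $D^q$ is much smaller than the number of children of a node. Measurements of degree $q$ then have too few coefficients to say anything useful about most children. They can reveal the current pointer, but they cannot also follow it in the same round.

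This is a round elimination argument for pointer chasing \citep{NW,MNSW}, with one difficulty familiar from multiparty communication \citep{VW}. An algorithm can measure a checksum of all the pointers at some depth. We therefore cannot condition on the irrelevant pointers, since together with the checksum they determine the relevant one. Nor can we leave them all hidden, since the coefficient count would be lost. We show that it is enough to hide a small number of bits, each choosing between two assignments to a large block of pointers. Selector bits of this kind appear in \citet{SZ}. We also borrow the counting of sign patterns from \citep{Warren,GJ}, and the use of powers of inner products to approximate an identity matrix from \citep{Alon}.

Two limitations should be noted. First, the proof uses the finite number of answer bits. It does not cover algorithms that choose their next measurements as arbitrary functions of exact real answers, which the classical bounds allow for local oracles. Second, we do not determine the best power of $T$ in \eqref{eq:dim}. A dimension of order at least $T^2$ is necessary even for $q=1$ and $n=\mathrm{poly}(d,T)$, because smoothed gradients give error $O(d^{1/4}LB/T)$ \citep{DBW}.

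\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
By rescaling, take $L=B=1$, and put $k=T+1$. Our distribution will not depend on the algorithm, so we may fix the seed and treat the algorithm as deterministic. Let $Y_t\in\{0,1\}^{nt}$ be the answers in the first $t$ rounds. Logarithms are natural.

The nodes of our tree are the words $w$ over $[M]=\{1,\dots,M\}$ of length, or \emph{depth}, $|w|\le k$. Each node of depth less than $k$ carries a \emph{pointer} $\sigma_w\in[M]$. The pointers are independent and uniform. They determine a path
\[
w_0=\emptyset,\qquad J_t=\sigma_{w_{t-1}},\qquad w_t=w_{t-1}J_t\qquad(1\le t\le k).
\]
Call a family $(f_\sigma)$ in a vector space \emph{$D$-additive} if there are fixed vectors $\varphi_w\in\R^D$ with the following property. For every $t<k$ and every choice of the pointers at depths other than $t$, there are a vector $h$ and linear maps $\Lambda_w$ such that
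\begin{equation}\label{eq:additive}
f_\sigma=h+\sum_{|w|=t}\Lambda_w\varphi_{w\sigma_w}
\end{equation}
for all choices of the pointers at depth $t$. Given an integer $D$, set
\begin{equation}\label{eq:M}
m=\max\big\{D+1,\ \lceil32\cdot4^k nk/\delta^2\rceil\big\},\qquad M=m^{6q},\qquad s=M/m.
\end{equation}
We first show that, for any $D$-additive family in $\cV$, the last pointer $J_k$ is nearly uniform after $k-1$ rounds. We then construct such a family of convex functions.

For $U$ uniform on a finite set, let $\Delta(U\mid A)$ be the total variation distance between the laws of $(U,A)$ and $(U',A)$, where $U'$ is uniform and independent of $A$. We use three standard facts.
\begin{enumerate}
\item[(i)] Replacing $A$ by a function of $A$ and independent randomness does not increase $\Delta(U\mid A)$.
\item[(ii)] If the law of $(U,A)$ changes by $\gamma$ in total variation and $U$ stays uniform, then $\Delta(U\mid A)$ changes by at most $2\gamma$.
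\item[(iii)] $\Delta(U\mid A)\le\sqrt{I(U;A)/2}$, where $I$ is mutual information (Pinsker's inequality).
\end{enumerate}

For $1\le t\le k-1$, we can generate $\sigma$ in the following redundant way. Draw the pointers of depth less than $t$ directly, which fixes $w_{t-1}$ and $J_t$. Choose uniformly random disjoint \emph{blocks} $G_1,\dots,G_m\subseteq[M]\setminus\{J_t\}$, each of size $s-1$. For each $b\le m$, independently draw two uniform \emph{candidates} $X_b^0,X_b^1\in[M]^{s-1}$ and a uniform bit $a_b$. Use $X_b^{a_b}$ as the list of pointers at the nodes $w_{t-1}i$, $i\in G_b$. Draw all remaining pointers directly.

For $0\le b\le m$, the \emph{view} $\Gamma_{t,b}$ consists of the blocks, all candidates, the bits $a_1,\dots,a_b$, and all directly drawn pointers except $\sigma_{w_t}=J_{t+1}$. For $t=0$ there are no blocks, and the view consists of all pointers except $J_1$. Thus a view hides only $J_{t+1}$ and at most $m$ bits. These are uniform, independent of each other, and independent of the view. Define
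\[
\gamma_t=\min_b\ \Delta(J_{t+1}\mid\Gamma_{t,b},Y_t),\qquad\text{so that }\gamma_0=0 .
\]

We pass from $\gamma_{t-1}$ to $\gamma_t$ through a second kind of side information. Write $\xi_i=\sigma_{w_{t-1}i}$, so that $J_{t+1}=\xi_{J_t}$. Let $G$ be a uniformly random $s$-element subset of $[M]$ containing $J_t$. Let $R_t$ consist of $G$ and all pointers except $(\xi_i)_{i\in G}$.

\begin{lemma}\label{lem:round}
For $1\le t\le k-1$, we have $\Delta(J_{t+1}\mid R_t,Y_t)\le2\gamma_{t-1}+\delta2^{-k-1}$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be a view attaining $\gamma_{t-1}$ and let $a$ be its string of hidden bits. Write $w=w_{t-1}$, which is determined by $\Gamma$, and $J=J_t$. For fixed $\Gamma$, let $f_{a,j}$ be the objective when the hidden bits are $a$ and $J=j$. Only pointers of depth $t-1$ vary with $(a,j)$, so \eqref{eq:additive} gives
\begin{equation}\label{eq:slice}
f_{a,j}=h_0+\sum_b a_bh_b+\Lambda_w\varphi_{wj},
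\end{equation}
where $h_0$, $h_b$ and $\Lambda_w$ depend only on $\Gamma$.

A string $y\in\{0,1\}^{n(t-1)}$ prescribes, through its prefixes, the functionals and the decision tree of questions for each of the rounds $1,\dots,t$. Let $\Theta(a,j)\in\{0,1\}^{nt}$ be the result of running these $t$ prescribed decision trees on $f_{a,j}$. The \emph{table} $\Theta$ of all these entries is a function of $(y,\Gamma)$. The algorithm run on $f_{a,j}$ has $Y_{t-1}=y$ exactly when $\Theta(a,j)$ begins with $y$, and in that case $Y_t=\Theta(a,j)$.

We count the possible tables for fixed $w$ and $y$. By \eqref{eq:slice}, each of the at most $nk$ prescribed functionals, evaluated at $f_{a,j}$, is a polynomial of degree at most $q$ in $(a,\varphi_{wj})$. It has at most $(m+D+1)^q\le(2m)^q$ coefficients. So the table depends on $\Gamma$ only through $\nu=nk(2m)^q$ real numbers. There are at most $k2^n$ questions in the decision trees and at most $2^mM$ pairs $(a,j)$. For each question and each pair, the answer is given by the sign of a fixed polynomial of degree at most $2^n$ in these $\nu$ numbers.

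Any $N$ real polynomials of degree at most $\kappa$ in $\nu\ge2$ variables realize at most $(50\kappa N)^\nu$ sign vectors in $\{-,0,+\}^N$; see \citep{Warren} and \citep[Theorem 6.2.1]{Mat}. By \eqref{eq:M}, $50k4^n2^m\le e^m$ and $\log M\le qm$. Hence, for fixed $w$, the pair $Z=(y,\Theta)$ takes at most $e^H$ values, where
\[
H=nk+\nu(m+\log M)\le3nk\,qm(2m)^q .
\]
Using \eqref{eq:M} again,
\begin{equation}\label{eq:H}
2\cdot4^kH/\delta^2\le qm^2(2m)^q\le m^{3q+2}\le s,
\qquad\text{so}\qquad \sqrt{H/(2s)}\le\delta2^{-k-1}.
\end{equation}

The true joint law of $(\Gamma,G,J,a,Y_t)$ can be sampled in three steps.
\begin{enumerate}
\item Draw $\Gamma$. Independently, draw a uniform $s$-element set $G$ and a uniform $J\in G$.
\item Draw $y$ from the law of $Y_{t-1}$ given $(\Gamma,J)$, and form $Z=(y,\Theta)$.
\item Draw $a$ uniformly among the strings for which $\Theta(a,J)$ begins with $y$, and put $Y_t=\Theta(a,J)$.
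\end{enumerate}
Modify step 2 by drawing $y$ from the law of $Y_{t-1}$ given $\Gamma$ alone. If no string is available in step 3, return a dummy value. By the choice of $\Gamma$, this changes the joint law by at most $\gamma_{t-1}$ in total variation.

Let $\Gamma^-$ consist of $G$ and of $\Gamma$ with the pointers $(\xi_i)_{i\in G}$ erased. These pointers have depth $t$, so they were drawn directly, and they are independent and uniform given $\Gamma^-$. In the modified experiment, given $\Gamma^-$, the index $J$ is uniform on $G$ and independent of $((\xi_i)_{i\in G},Z)$. Mutual information is superadditive over independent variables, so
\[
I(\xi_J;\,\Gamma^-,J,Z)=I(\xi_J;Z\mid\Gamma^-,J)
\le\frac1s\,I\big((\xi_i)_{i\in G};Z\mid\Gamma^-\big)\le\frac Hs .
\]
Step 3 uses only $(Z,J)$ and fresh randomness. By (iii), (i) and \eqref{eq:H}, the modified experiment therefore satisfies
\[
\Delta(\xi_J\mid\Gamma^-,J,a,Y_t)\le\delta2^{-k-1}.
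\]
By (ii), the true experiment satisfies this bound with $2\gamma_{t-1}$ added. Finally, $R_t$ is a function of $(\Gamma^-,J,a)$, so the lemma follows from (i).
\end{proof}

Too many pointers are hidden from $R_t$ for the tables to be counted again in the next round. The following lemma returns to a view. It uses only the length of the transcript, which is much smaller than $H$.

\begin{lemma}\label{lem:switch}
For $1\le t\le k-1$, we have $\gamma_t\le\Delta(J_{t+1}\mid R_t,Y_t)+\delta2^{-k-1}$.
\end{lemma}
\begin{proof}
Since $Y_t$ has fewer than $nk$ bits, the chain rule gives
\[
\sum_{b=1}^m I(a_b;Y_t\mid\Gamma_{t,b-1},J_{t+1})\le nk .
\]
Fix $b$ whose term is at most $nk/m$. The bit $a_b$ is independent of $(\Gamma_{t,b-1},J_{t+1})$, so (iii) yields
\[
\Delta(a_b\mid\Gamma_{t,b-1},J_{t+1},Y_t)\le\sqrt{nk/(2m)} .
\]
Thus flipping the first entry of $(a_b,\Gamma_{t,b-1},J_{t+1},Y_t)$ changes its law by at most $\sqrt{2nk/m}$.

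Let $W$ be $\Gamma_{t,b-1}$ with both candidates for block $b$ erased. Let $X=X_b^{a_b}$ be the candidate in use, and let $X'=X_b^{1-a_b}$ be the other one. By the previous paragraph, the laws of $(W,X,J_{t+1},Y_t)$ and $(W,X',J_{t+1},Y_t)$ are within $\sqrt{2nk/m}$. The view $\Gamma_{t,b}$ carries the same information as $(W,X,X',a_b)$, and the pair $(X',a_b)$ is independent of $(W,X,J_{t+1},Y_t)$. Therefore, by (ii),
\begin{align*}
\Delta(J_{t+1}\mid\Gamma_{t,b},Y_t)&=\Delta(J_{t+1}\mid W,X,Y_t)\\
&\le\Delta(J_{t+1}\mid W,X',Y_t)+\sqrt{8nk/m}\\
&\le\Delta(J_{t+1}\mid W,Y_t)+\delta2^{-k-1}.
\end{align*}
Now take $G=G_b\cup\{J_t\}$, which has the distribution required in $R_t$. One can generate $W$ from $R_t$ and independent randomness: choose the other blocks inside $[M]\setminus G$, read their pointers from $R_t$, and supply fresh bits and fresh unused candidates. Fact (i) finishes the proof.
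\end{proof}

The two lemmas give $\gamma_t\le2\gamma_{t-1}+\delta2^{-k}$, and so $\gamma_{k-1}\le\delta/2$. Every view at depth $k-1$ determines $w_{k-1}$. Hence, for any $D$-additive family in $\cV$,
\begin{equation}\label{eq:hidden}
\Delta(J_k\mid w_{k-1},Y_{k-1})\le\delta/2 .
\end{equation}

We now construct the family. Fix an integer $p\ge1$. For Theorem \ref{thm:main} take $p=1$; other values are needed only for Theorem \ref{thm:smooth}. Set
\[
c=\frac{\delta}{4k^{3/2}},\qquad \tau=\frac c{200},\qquad K=\lceil8/\tau^2\rceil,\qquad \alpha=\frac{\tau}{(p+2)\sqrt d}.
\]
Let $\ell$ be the smallest integer with
\begin{equation}\label{eq:ell}
2^{1-\ell}(\pi/\alpha)^{p+1}\le\tau ,
\end{equation}
and put $r=2\ell+7$ and $D=(d+1)^{\ell+r}$. Define $M$ by \eqref{eq:M}. If $C$ is large, \eqref{eq:dim} implies $d\ge\tau^{-2}$. Then $\ell=O_p(\log d)$ and $\log M=O_p\big(q(k+\log n+\log^2d)\big)$. So, for $C$ large enough in terms of $p$,
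\begin{equation}\label{eq:room}
d\ge200\,\tau^{-2}k\log M .
\end{equation}

\begin{lemma}\label{lem:vectors}
There are unit vectors $v_w\in\R^d$, $1\le|w|\le k$, such that $|\inner{v_w}{v_{w'}}|\le\tau$ for $w\ne w'$, and such that for every $x$ with $\norm x\le2$, fewer than $K$ nodes satisfy $|\inner{v_w}{x}|>\tau$.
\end{lemma}
\begin{proof}
There are at most $2M^k$ nodes. Draw their vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the first property fails with probability at most $4M^{2k}e^{-d\tau^2/2}$.

A sum $S$ of $K$ independent uniform signs satisfies $\E e^{S^2/(4K)}\le\sqrt2$. Hence a given signed sum of $K$ of the vectors has squared norm above $2K$ with probability at most $(\sqrt2e^{-1/2})^d\le e^{-d/7}$. There are at most $(4M^k)^K$ such sums. By \eqref{eq:room}, with positive probability the first property holds and all these sums have norm at most $\sqrt{2K}$.

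If $K$ nodes had $|\inner{v_w}x|>\tau$ for some $\norm x\le2$, a suitable signed sum would then give $K\tau<2\sqrt{2K}$. This contradicts $K\ge8/\tau^2$.
\end{proof}

Fix such vectors, and call $w$ \emph{active} at $x$ if $|\inner{v_w}x|>\tau$. Let $V_w$ be the matrix whose columns are the vectors of the nonempty prefixes of $w$, in order.

In any dimension, let $\rho_\beta$ be the density whose coordinates are independent with density $\lambda\mapsto\beta^{-1}\cos^2(\pi\lambda/(2\beta))$ on $[-\beta,\beta]$. Its Fisher information matrix is $(\pi/\beta)^2$ times the identity. By Cauchy--Schwarz, its derivative in any unit direction has $L^1$ norm at most $\pi/\beta$. Placing at most one derivative on each factor of a convolution, we get for $0\le j\le i$
\begin{equation}\label{eq:conv}
\norm{\nabla^j(h*\rho_\beta^{*i})}\le(\pi/\beta)^j\sup|h|,\qquad
\norm{\nabla^{j+1}(h*\rho_\beta^{*i})}\le(\pi/\beta)^j\,\mathrm{Lip}(h).
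\end{equation}
Let $\zeta\in\R^k$ have density $\rho_{c/(8p)}^{*p}*\rho_{c/(8\ell)}^{*\ell}$. Its coordinates have mean zero and satisfy $|\zeta_j|\le c/4$. For $1\le t\le k$, define the smoothed maximum
\[
F_t(\eta)=\E\max_{1\le j\le t}\big(\eta_j+\zeta_j-jc\big),\qquad\eta\in\R^t .
\]
It is convex and $1$-Lipschitz in the maximum norm. Since $2\tau+c/2\le c$, the offsets work as in \citep{WS}: for $0\le t<k$,
\begin{equation}\label{eq:chain}
|\eta_j|\le\tau\ \text{ for all } j>t\quad\Longrightarrow\quad F_k(\eta)=F_{t+1}(\eta_1,\dots,\eta_{t+1}).
\end{equation}
Our target is the convex $1$-Lipschitz function $N_\sigma(x)=F_k(V_{w_k}^\top x)$ selected by the path.

\begin{lemma}\label{lem:approx}
There is a $D$-additive family of bounded measurable functions $u_\sigma$ on $\{x:\norm x\le2\}$ with $|u_\sigma(x)-N_\sigma(x)|\le2^{1-\ell}$ for all $\sigma$ and $x$.
\end{lemma}
\begin{proof}
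Fix $x$. For a node $w$ of depth $t<k$, let $S_{w,x}$ be the Taylor polynomial of degree $\ell$, at zero, of $\lambda\mapsto F_{t+1}(V_w^\top x,\lambda)$. This function has absolute value at most $3$ at zero. By \eqref{eq:conv}, its $j$th derivative is bounded by $(8\pi\ell/c)^{j-1}$ for $1\le j\le\ell+1$. Using $\sum_j\ell^j/j!=e^\ell$, we obtain
\begin{align}
|S_{w,x}(\lambda)-F_{t+1}(V_w^\top x,\lambda)|&\le(8\pi e\tau/c)^\ell\le2^{-\ell} &&\text{for }|\lambda|\le\tau,\label{eq:taylor}\\
|S_{w,x}(\lambda)|&\le3+(16\pi e/c)^\ell\le4\tau^{-\ell} &&\text{for }|\lambda|\le2.\label{eq:size}
\end{align}

Let $z_w=v_{w\sigma_w}$ be the vector to which $w$ points, and put $e_{wi}=\inner{z_w}{v_{wi}}^r$. Then $e_{wi}=1$ if $i=\sigma_w$, and $|e_{wi}|\le\tau^r$ otherwise. Let $A_w$ be the product of $e_{w'}$ over the nonempty prefixes $w'$ of $w$. Thus $A_w=1$ on the path, and $|A_w|\le\tau^r$ off it.

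Let $\cL(x)$ consist of the root, the nodes active at $x$, and all their prefixes. This set does not depend on $\sigma$, and it has at most $kK$ elements by Lemma \ref{lem:vectors}. Define
\begin{equation}\label{eq:u}
u_\sigma(x)=\sum_{\substack{w\in\cL(x)\\|w|<k}}A_w\Big(1-\sum_{i:\,wi\in\cL(x)}e_{wi}\Big)\,S_{w,x}(\inner{z_w}{x})
\ +\sum_{\substack{w\in\cL(x)\\|w|=k}}A_w\,F_k(V_w^\top x).
\end{equation}
Each summand involves at most one pointer $\sigma_{w'}$ at any given depth, and it is a polynomial of degree at most $\ell+r$ in $z_{w'}$. The coefficients are bounded measurable functions of $x$. So \eqref{eq:additive} holds when $\varphi_w$ lists the monomials of degree at most $\ell+r$ in the entries of $v_w$. There are at most $D$ of these.

To bound the error, let $w^*$ be the deepest node of the path that lies in $\cL(x)$. Call the factor multiplying $S_{w,x}$ or $F_k$ in \eqref{eq:u} the weight of $w$. Off the path, the weight has absolute value at most $(1+kK)\tau^r$. On the path $A_w=1$, and the inner sum is within $kK\tau^r$ of $1$ or $0$, according to whether or not the next node of the path lies in $\cL(x)$. So every weight is within $2kK\tau^r$ of the indicator of $w=w^*$.

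If $|w^*|=k$, the weight of $w^*$ multiplies exactly $N_\sigma(x)$. Otherwise no later node of the path is active, and by \eqref{eq:chain} and \eqref{eq:taylor} this weight multiplies a number within $2^{-\ell}$ of $N_\sigma(x)$. Using \eqref{eq:size} and $|F_k(V_w^\top x)|\le3$, we conclude that
\[
|u_\sigma(x)-N_\sigma(x)|\le2^{-\ell}+8k^2K^2\tau^{r-\ell}\le2^{-\ell}+\tau^\ell\le2^{1-\ell}.
\]
The middle step holds because $k\le1/\tau$, $K\le9/\tau^2$ and $\tau\le1/1600$, which give $8k^2K^2\le\tau^{-7}$.
\end{proof}

We restore convexity by an affine operation, so that additivity is preserved. Let $\psi$ be a $C^\infty$ probability density on $\R^d$ supported in the centered ball of radius $\tau/(p+2)$. Then $\phi=\psi*\rho_\alpha^{*(p+1)}$ is $C^\infty$ and supported in the ball of radius $\tau$. Extend $u_\sigma$ by zero, and for $\norm x\le1$ put
\[
g_\sigma(x)=(u_\sigma*\phi)(x)+\frac\tau2\norm x^2,\qquad f_\sigma=\frac{g_\sigma}{1+2\tau}.
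\]
The family $(f_\sigma)$ lies in $\cV$ and is $D$-additive. By Lemma \ref{lem:approx}, \eqref{eq:conv} and \eqref{eq:ell}, on the unit ball we have
\begin{equation}\label{eq:decomp}
g_\sigma=N_\sigma*\phi+E_\sigma+\frac\tau2\norm{\cdot}^2,
\qquad\norm{\nabla^jE_\sigma}\le\tau\quad\text{for }0\le j\le p+1 .
\end{equation}
The case $j=2$ shows that $g_\sigma$ is convex. The case $j=1$ shows that $f_\sigma$ is $1$-Lipschitz. The case $j=0$ gives $|g_\sigma-N_\sigma|\le3\tau$.

It remains to bound the error of $\hat x$. Let $\tilde x$ be the unit vector in the direction of $-\sum_{t=1}^kv_{w_t}$. By Lemma \ref{lem:vectors},
\[
N_\sigma(\tilde x)\le\max_t\inner{v_{w_t}}{\tilde x}\le-\frac{1-k\tau}{\sqrt{k(1+k\tau)}}\le-\frac{1-2k\tau}{\sqrt k}.
\]
If $w_k$ is not active at $\hat x$, the last term of the maximum gives $N_\sigma(\hat x)\ge-\tau-kc$. Since $k\tau\le\delta/800$, in that case
\[
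f_\sigma(\hat x)-f_\sigma(\tilde x)\ge\frac1{1+2\tau}\left(\frac{1-2k\tau-\delta/4}{\sqrt k}-7\tau\right)\ge\frac{1-\delta}{\sqrt k}.
\]
The output $\hat x$ is a function of $Y_{k-1}$, and fewer than $K$ children of $w_{k-1}$ are active at it. By \eqref{eq:hidden}, the probability that $w_k$ is active at $\hat x$ is at most $\delta/2+K/M$. This is at most $\delta$, because $K\le9d$, $M\ge d^6$ and $d\ge\tau^{-2}$. Averaging over the seed proves Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:upper}}
We use a polynomial version of the Gibbs mean of \citet{KV}. Take $L=B=1$ and let $g=1+f(0)-f$. This function is concave on the unit ball, with values in $[0,2]$ and $g(0)=1$. Let $g^*$ be its maximum. With all integrals over the ball, the functionals
\[
P_0(f)=\int g^q,\qquad P_i(f)=\int x_i\,g^q\quad(1\le i\le d)
\]
have degree at most $q$. The point $\bar x=(P_i(f)/P_0(f))_{i\le d}$ is the mean of the density proportional to $g^q$. Write $\E$ for expectation under that density.

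Shrink the ball by a factor $\lambda\in(0,1]$ toward a maximizer of $g$. Concavity and nonnegativity give
\[
\lambda^d\int\big(\lambda g+(1-\lambda)g^*\big)^{q+1}\le\int g^{q+1},
\]
with equality at $\lambda=1$. So the derivative of the left side at $\lambda=1$ is nonnegative, which says that $(q+1)(g^*-\E g)\le d\,\E g\le2d$. By Jensen's inequality,
\[
f(\bar x)-f^*=g^*-g(\bar x)\le g^*-\E g\le2d/q\le\epsilon/2 .
\]
Binary search with the questions ``is $P_i(f)-\theta P_0(f)\ge0$?'' locates $\bar x$ to within distance $\epsilon/2$ using $O(d\log(2d/\epsilon))$ answers. Projecting this estimate onto the ball gives error at most $\epsilon$.

\section{Proof of Theorem \ref{thm:smooth}}
Use the construction of Section \ref{sec:main} with the given $p$ and with $\delta=\frac12$, so that $c=1/(8k^{3/2})$. Applying \eqref{eq:conv} to the factor $\rho_{c/(8p)}^{*p}$ gives $\norm{\nabla^{p+1}F_k}\le(8\pi p/c)^p$. Lemma \ref{lem:vectors} gives $\norm{V_{w_k}}^2\le1+k\tau\le4$. By \eqref{eq:decomp},
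\[
\norm{\nabla^{p+1}f_\sigma}\le2^{p+1}(8\pi p/c)^p+2\tau\le C_p'\,k^{3p/2},
\]
where $C_p'$ depends only on $p$. The functions
\[
x\mapsto\frac{L_pB^{p+1}}{C_p'\,k^{3p/2}}\,f_\sigma(x/B)
\]
are therefore convex on the ball of radius $B$ and satisfy the required derivative bound. Rescaling preserves the degree of a functional. By Section \ref{sec:main}, with probability at least $\frac12$ the error on these functions after $T$ rounds is at least $L_pB^{p+1}/(2C_p'k^{(3p+1)/2})$. Since $k\le2T$, the theorem follows.

\end{document}
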